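\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{ass}[thm]{Assumptions}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bG}{\mathbf G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\fc}{\mathfrak c}
\newcommand{\eps}{\varepsilon}
\newcommand{\tR}{\tilde R}
\newcommand{\tD}{\tilde D}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

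\title[Bias of the deterministic equivalent]{The bias of the deterministic equivalent of sample covariance matrices on all mesoscopic scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the sample covariance matrix of $n$ i.i.d.\ vectors with dependent coordinates. Chouard bounded the Frobenius distance between its expected resolvent and the deterministic equivalent by $n^{-1/2}|z|^{5/2}(\Im z)^{-9}$. Assuming only that quadratic forms concentrate, we show that in the bulk this distance is $O(n^{-1/2})$, with no dependence on $\Im z$, as long as $\Im z\ge n^{-1+\eps}$. This precision is finer than the fluctuations described by the optimal local laws. For an arbitrary bounded population matrix and $z$ away from the origin, the exponent $9$ becomes $2+\eps$, and $2$ is optimal.

We also compute the leading term of the error. Subtracting it gives a second equivalent, accurate to $n^{-1+\eps}$ in the bulk. As an application, expected mesoscopic spectral statistics are determined with relative error $O(1/n)$.
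\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $x_1,\dots,x_n$ be independent copies of a random vector $x\in\R^p$, with $p=O(n)$, and let $K=\frac1n\sum_ix_ix_i^\top$. The eigenvalues of $K$ follow a deformed Mar\v cenko--Pastur law, which depends only on $\Sigma=\E[xx^\top]$ and $p/n$. This goes back to \cite{MP67,SB95}, and it holds under a weak condition on the quadratic forms of $x$ \cite{BZ08}. Finer information is carried by the resolvent $\cG(z)=(K-z)^{-1}$, which is close to an explicit matrix $\bG(z)$, its deterministic equivalent. The error splits into a fluctuation $\cG-\E\cG$ and a bias $\E\cG-\bG$. This paper is about the bias.

For Lipschitz concentrated columns and fixed $z$, Louart and Couillet showed that the bias is $O(n^{-1/2})$ in Frobenius norm. The current version \cite{Lou} of that work only needs moments of quadratic forms, but keeps $z$ in a fixed compact set. The main theorem of Chouard \cite[Theorem 2.3]{Cho22} lets $z$ approach the spectrum:
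\begin{equation}\label{chouard}
\|\E\cG(z)-\bG(z)\|_F\le\frac{C\kappa}{\sqrt n},\qquad \kappa=\frac{|z|^{5/2}}{(\Im z)^9},
\end{equation}
when $\Im z$ is bounded and $|z|^7(\Im z)^{-16}=o(n)$. For real $z<0$ it gives $\kappa=|z|^{-11/2}$.

Since then the optimal local laws of Knowles and Yin \cite{KY17} have been extended to dependent coordinates. On regular spectral domains, Fan, Ma, Paquette and Wang \cite{FMPW26} proved the averaged law, and Ma and Misiakiewicz \cite{MM26} the anisotropic law, under concentration of quadratic forms alone; see also \cite{MYZ26}. These results reach $\Im z=n^{-1+\eps}$, but they bound bias and fluctuation together. In the bulk, $\Tr\cG$ does fluctuate on the scale $1/\Im z$ \cite{LSX21}. Taking expectations in a local law therefore cannot give a factor $\kappa$ smaller than $1/\Im z$.

We prove that $\kappa=O(1)$ in the bulk for all $\Im z\ge n^{-1+\eps}$, which goes past this barrier by a factor of up to $n^{1-\eps}$. More generally, with no regularity assumption on $\Sigma$, the bias is governed by a deterministic length $\ell(z)\ge\Im z$. We find the optimal power of $\ell$, in Frobenius norm and in trace norm, and we identify the leading term of the bias as a matrix. These results concern $z$ bounded away from $0$. Near the origin we only obtain a modest gain on the exponents of \cite{Cho22}.

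The closest precedent known to us is due to He and Knowles \cite{HK20}. For Wigner matrices they showed that the averaged density is smooth on all mesoscopic scales of the bulk, using cumulant expansions in the independent entries. For covariance matrices at fixed $z$, the bias of the trace was computed in \cite{BS04,NY16} for linear models, and in \cite{YZ26} under structural conditions on the dependence.

Our proof interpolates between $\bG$ and $\cG$ by adding the columns one at a time. This is a discrete characteristic flow in the spirit of \cite{SW19}, and related interpolations appear in \cite{CM24,MM26,MYZ26}. It yields a priori bounds of local law type, for which we claim no novelty. The new step is to show that the expected resolvent is a very smooth function of the number of columns. We expand its finite differences in a multiple scattering series, as in the coherent potential approximation \cite{Sov67}, and gain a small factor from a positive fraction of the columns involved. Richardson extrapolation then transfers estimates from the scale $\ell$ to the scale $\Im z$.

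\section{Setting}

\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. For a $p\times p$ matrix, $\av A=\frac1n\Tr A$ and $\Im A=(A-A^*)/2i$. The semi-definite order is $\preceq$.

Let $\mu_\Sigma$ be the spectral distribution of $\Sigma$. As in \cite{Cho22}, put $\nu=\mathrm{MP}(p/n)\boxtimes\mu_\Sigma$ and $\check\nu=(1-\frac pn)\delta_0+\frac pn\nu$. With $g(z)=\int(\lambda-z)^{-1}\check\nu(d\lambda)$, define
\[
\fc=-1/g,\qquad b=z/\fc,\qquad M=(\Sigma-\fc)^{-1},\qquad \bG=M/b=(-zg\Sigma-z)^{-1}.
\]
We use two known facts. First \cite{MP67,SB95}, for $z\in\C^+$ the number $\fc$ is the unique solution in $\C^+$ of
\begin{equation}\label{MP}
z=\fc+\av\Sigma-\av{\Sigma^2M},\qquad\text{equivalently}\qquad b=1-\av{\Sigma M}.
\end{equation}
Second \cite[Theorem 1.2]{Lou}, $\bG(z)=\int(\lambda-z)^{-1}\mathbf N(d\lambda)$ for a positive matrix-valued measure $\mathbf N$ on $\R^+$, with total mass $I$ and $\Tr\mathbf N=p\nu$.

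Our control parameters are
\[
\chi=\av{\Sigma^2M^2},\qquad\beta=|1-\chi|,\qquad\rho=\Im\fc,\qquad \ell=\rho\beta=\frac{\Im g(z)}{|g'(z)|}.
\]
The last equality holds because $\fc'=1/(1-\chi)$. Lemma \ref{det} shows that $\rho\ge\Im z$ and $\ell\ge\Im z$. Both are of order one in the bulk, however small $\Im z$ is.

\subsection{Main results}

\begin{ass}\label{Ass}
\begin{enumerate}
\item $p\le C_0n$ and $\|\Sigma\|\le1$.
\item For each $q\ge2$ there is $C_q$ such that, for all $A\in\C^{p\times p}$,
\begin{equation}\label{Q}
\|x^\top Ax-\Tr\Sigma A\|_{L^q}\le C_q\|A\|_F.
\end{equation}
\end{enumerate}
\end{ass}

The vector $x$ need not be centered and $\Sigma$ may be singular. After rescaling, the assumptions of \cite{Cho22} imply ours, by the Hanson--Wright inequality of \cite{Ada15}; see \cite[Proposition 3.5]{Cho22}.

Assumptions \ref{Ass} are in force throughout, and $\eps\in(0,1)$ is fixed. The notations $\lesssim$ and $\asymp$ hide constants depending only on $\eps$, $C_0$, the $C_q$, and other parameters declared fixed. Let
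\[
\mathbf D_\eps=\{z\in\C^+:\ |z|\ge\eps,\quad \Im z\le1/\eps,\quad n\rho\,\Im z\ge n^\eps\}.
\]

\begin{thm}\label{Main}
Uniformly in $z\in\mathbf D_\eps$,
\[
\|\E\cG-\bG\|_F\lesssim\frac1{\sqrt n\,\rho^{1/2}\ell^{3/2+\eps}},\qquad\qquad\|\E\cG-\bG\|_1\lesssim\frac1{\ell^{1+\eps}}.
\]
\end{thm}

\begin{cor}\label{Cor}
Let $|z|\ge\eps$.
\begin{enumerate}
\item If $\Im g(z)\ge\eps$ and $\Im z\ge n^{-1+\eps}$, then
\[\|\E\cG-\bG\|_F\lesssim n^{-1/2},\qquad\|\E\cG-\bG\|_1\lesssim1.\]
\item If $n^{-1/2+\eps}\le\Im z\le1/\eps$, then $\|\E\cG-\bG\|_F\lesssim n^{-1/2}(\Im z)^{-2-\eps}$.
\end{enumerate}
\end{cor}

To describe the leading term of the bias, let $x(i)$ be the coordinates of $x$ and set
\[
\cK_{ijkl}=\E[x(i)x(j)x(k)x(l)]-\Sigma_{ij}\Sigma_{kl}-\Sigma_{ik}\Sigma_{jl}-\Sigma_{il}\Sigma_{jk}.
\]
Write $\cK(A)_{ij}=\sum_{k,l}\cK_{ijkl}A_{kl}$. Let $\cK_3$ be the tensor $\cK$ seen as a $p^3\times p$ matrix, and put $\cW(T)=\cK_3^\top T\cK_3$ for a $p^3\times p^3$ matrix $T$. Finally define
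\begin{align*}
\Theta&=\frac{\Sigma M\Sigma}{1-\chi}+\cK(M)+\frac1n\cW(M^{\otimes3}),\\
\bG_1&=\frac1b\Big(M\Theta M+\frac{\fc\,\av{M\Theta M}}{1-\chi}\,M\Sigma M\Big).
\end{align*}

\begin{thm}\label{Second}
There is a numerical constant $a\ge1$ such that, uniformly in $z\in\mathbf D_\eps$,
\[
\Big\|\E\cG-\bG-\frac1n\bG_1\Big\|_F\lesssim\frac{n^{\eps}}{n\,\ell^{a}}.
\]
Under the conditions of Corollary \ref{Cor}(1), the error is $O(n^{-1+\eps})$.
\end{thm}

\begin{rem}
For centered Gaussian columns $\cK=0$, and $\av{\bG_1}=\av{\Sigma^2M^3}/(1-\chi)^2$ is the mean found in \cite{BS04}. The last term of $\Theta$ is quadratic in the fourth cumulant, and is negligible when the coordinates are centered and independent. We have not optimized $a$.
\end{rem}

The next example shows that the power of $n$ in Theorem \ref{Main} is optimal. Up to $\eps$, so are the powers of $\ell$ and the exponent $2$ in Corollary \ref{Cor}.

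\begin{prop}\label{Sharp}
Fix a rational $r\in(0,1]$. Let $p=n$, and let $x$ be centered Gaussian with $\Sigma$ an orthogonal projection of rank $rn$. At $z=1+r+\frac32i\sqrt r$ we have $\rho=2\sqrt r$ and $\ell=\frac52\sqrt r$. As $n\to\infty$,
\[
\sqrt n\,\|\E\cG-\bG\|_F\to\frac1{2\ell^2},\qquad\|\E\cG-\bG\|_1\to\frac1{5\ell}.
\]
\end{prop}

The remaining part of the domain of \cite[Theorem 2.3]{Cho22} is covered by a weaker statement.

\begin{prop}\label{Origin}
We have $\|\E\cG-\bG\|_F\lesssim\kappa\,n^{-1/2+\eps}$ in the following cases:
\begin{enumerate}
\item $z\in\C^+$, $|z|\le2/\eps$ and $n|z|^2(\Im z)^2\ge n^\eps$, with $\kappa=|z|^{-3}(\Im z)^{-2}$;
\item $-1/\eps\le z<0$, with $\kappa=|z|^{-5}$.
\end{enumerate}
\end{prop}

We do not claim that these two exponents are sharp. When $z<0$ and $\Sigma^{-1/2}x$ is concentrated, dimension-free bounds are available in \cite{CM24,MS24}.

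\subsection{Application to mesoscopic spectral averages}
A bulk window of width $h$ contains about $nh$ eigenvalues. Local laws determine a smooth count of these eigenvalues up to $n^\eps$. Its expectation turns out to be determined up to $O(h)$.

\begin{thm}\label{Appl}
Fix a real smooth function $\varphi$ supported in $[-1,1]$. Let $n^{-1+\eps}\le h\le1$ and $E\ge h+\eps$, and suppose that $\check\nu$ has density at least $\eps$ on $[E-h,E+h]$. Then $f=\varphi((\cdot-E)/h)$ satisfies
\[
\Big|\E\Tr f(K)-p\int f\,d\nu\Big|\le\Big\|\E f(K)-\int f\,d\mathbf N\Big\|_1\lesssim h.
\]
\end{thm}

\subsection{Organization of the paper}
Section 3 collects consequences of \eqref{Q}, and Section 4 introduces the interpolating resolvents. Sections 5 and 6 give their first and second deterministic equivalents, with errors that still blow up near the real axis. Section 7 contains the extrapolation argument that removes this blow-up. The main results are proved in Section 8, and Theorem \ref{Appl} in Section 9.

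\section{Concentration framework}

\begin{defi}
For a random variable $\xi$ and a number $y>0$, we write $\xi\prec y$ if $\|\xi\|_{L^q}\le C_{q,\eps'}n^{\eps'}y$ for all $q\ge1$ and $\eps'>0$, uniformly in the parameters that are not fixed. An event is \emph{overwhelming} if its complement has probability $O(n^{-D})$ for every $D$.
\end{defi}

The relation $\prec$ is stable under products and conditional expectations. If $\xi\prec y$, Markov's inequality and a diagonal argument give a deterministic $L\prec1$ such that $\{|\xi|\le Ly\}$ is overwhelming. Conversely, $\xi\prec y$ holds if $\{|\xi|\le n^{\eps'}y\}$ is overwhelming for every $\eps'>0$ and $\xi\prec n^Cy$ for some $C$. All variables below obey such a polynomial bound, so complements of overwhelming events will be discarded. We always take $n$ large.

\begin{lem}\label{conc}
Let $x'$ be an independent copy of $x$, and let $v$ and $A$ be deterministic. For fixed $q$,
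\[
\|v^\top x\|_{L^q}\lesssim\|v\|,\qquad\big\|\,\|Ax\|\,\big\|_{L^q}+\|x^\top Ax'\|_{L^q}\lesssim\|A\|_F.
\]
For every scalar random variable $\xi$,
\begin{equation}\label{dual}
\|\E[\xi(xx^\top-\Sigma)]\|_F\lesssim\|\xi\|_{L^2}.
\end{equation}
The map $\cC(A)=\E[(x^\top Ax-\Tr\Sigma A)(xx^\top-\Sigma)]$ equals $\Sigma(A+A^\top)\Sigma+\cK(A)$, and $\|\cC(A)\|_F+\|\cK(A)\|_F\lesssim\|A\|_F$.
\end{lem}

\begin{proof}
Apply \eqref{Q} to $\bar vv^\top$ and to $A^*A$, then condition on $x'$. For \eqref{dual}, test against a matrix of unit Frobenius norm, and use Cauchy--Schwarz and \eqref{Q}. The formula for $\cC$ is the definition of $\cK$, and the last bound follows from \eqref{dual}.
\end{proof}

\begin{lem}\label{W}
We have $\|\cW(T)\|_F\lesssim n\|T\|_F$. If $T'$ is $p^2\times p^2$ and $A$ is $p\times p$, then $\|\cW(T'\otimes A)\|_F\lesssim\|T'\|_F\|A\|_F$.
\end{lem}

\begin{proof}
Let $\cK_2$ be $\cK$ seen as a $p^2\times p^2$ matrix. Lemma \ref{conc} gives $\|\cK_2\|\lesssim1$. Hence $\|\cK_3v\|^2=\sum_k\|\cK_2(e_k\otimes v)\|^2\lesssim n\|v\|^2$, which proves the first bound. For the second, the entrywise pairing of $\cW(T'\otimes A)$ with a matrix $B$ equals that of $\cK_2^\top T'\cK_2$ with $A\otimes B$.
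\end{proof}

The last lemma of this section lets us handle small eigenvalues of $\Sigma$.

\begin{lem}\label{dom}
There is a deterministic $L$, with $1\le L\prec1$, such that the event $\{K\preceq L(\Sigma+n^{-1/2}I)\}$ is overwhelming.
\end{lem}

\begin{proof}
Let $y_i=(\Sigma+n^{-1/2}I)^{-1/2}x_i$. Then $\E y_iy_i^\top\preceq I$, and \eqref{Q} gives $\|y_i\|^2\prec n$. We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tro12}: a sum of independent positive semi-definite $p\times p$ matrices of norm at most $B$, whose expectation is $\preceq I$, has norm at least $u\ge1$ with probability at most $p(e/u)^{u/B}$. Apply it to the matrices $\frac1ny_iy_i^\top\mathbf 1\{\|y_i\|^2\le n^{1+\eps'}\}$, with $u=n^{2\eps'}$. This yields $\|\frac1n\sum_iy_iy_i^\top\|\prec1$.
\end{proof}

\section{Properties of the resolvent matrices}

From now on $z\in\C^+$ and $\Im z\lesssim1$. We put $\Lambda=1+|z|^{-1}$. This parameter is bounded on $\mathbf D_\eps$, and we only track it for Proposition \ref{Origin}.

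\subsection{The deterministic equivalents}
Let $\chi_*=\av{\Sigma^2MM^*}$.

\begin{lem}\label{det}
\begin{enumerate}
\item $|\chi|\le\chi_*=1-\Im z/\rho$ and $-\Im b\ge\rho\chi_*$. Moreover $|\fc-z|\lesssim1$ and $\Lambda^{-1}\lesssim|b|\lesssim1$.
\item $\beta\ge1-\chi_*+2\rho^2\av{\Sigma^2(MM^*)^2}$. Hence $\Im z\le\ell\le2\rho\lesssim1$ and $\ell\gtrsim\rho^3$.
\item $|1-\sigma\chi|\ge\max(1-\sigma,\beta/2)$ for $\sigma\in[0,1]$.
\item If $|z|\gtrsim1$, then $|\fc|\gtrsim1$, $|\fc|\,\|M\|_F\lesssim\sqrt n$ and $\Im z+|\Im b|\asymp\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Taking imaginary parts in \eqref{MP} gives $\Im z=\rho(1-\chi_*)$ and $-\Im b=\rho\av{\Sigma MM^*}\ge\rho\chi_*$. In particular $\|\Sigma M\|_F\le\sqrt n$. Cauchy--Schwarz in \eqref{MP} now bounds $|\fc-z|$ and $|b|$, and $|b|=|z|/|\fc|\ge|z|/(|z|+C)$.

(2) The right-hand side of the first inequality is exactly $\Re(1-\chi)$. Since $\chi_*^2\le\av{\Sigma^2}\av{\Sigma^2(MM^*)^2}$, we get $\beta\gtrsim1-\chi_*+\rho^2\chi_*^2\gtrsim\rho^2$.

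(3) We have $|1-\sigma\chi|\ge1-\sigma$ and $\beta\le|1-\sigma\chi|+1-\sigma$.

(4) Use $\fc=z/b$, the identity $\fc M=\Sigma M-I$, and $\rho-\Im z\le|\Im b|\le\rho\av{MM^*}$.
\end{proof}

\begin{lem}\label{G1}
If $|z|\gtrsim1$, then $\|\bG_1\|_F\lesssim\sqrt n/(\rho\ell)$ and $\|\bG_1\|_1\lesssim n/\ell$.
\end{lem}

\begin{proof}
We have $\|M\|\le1/\rho$ and $\|M\|_F\lesssim\sqrt n$. By Lemmas \ref{conc} and \ref{W}, the last two terms of $\Theta$ have Frobenius norm $O(\sqrt n)$. So $\|\Theta\|_F\lesssim\sqrt n/\beta$, and $M\Theta M$ obeys both claimed bounds.

From $M-M^*=2i\rho MM^*$ we obtain
\[
M^3=\frac{M^2-MM^*}{2i\rho}+2i\rho M^3M^*.
\]
Lemma \ref{det}(2) gives $|\chi-\chi_*|\le2\beta$, and then $|\av{\Sigma^2M^3}|\le2\beta/\rho$. Therefore $|\av{M\Theta M}|\lesssim1/\rho$. We conclude with $\|\fc M\Sigma M\|_F\lesssim\sqrt n/\rho$ and $\|\fc M\Sigma M\|_1\lesssim n$.
\end{proof}

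\subsection{The interpolating resolvents}
For $0\le j\le n$ set
\[
\mu=\frac{|\Im b|}{|b|},\qquad\eta_j=\frac{\Im z}{|b|}+\frac jn\mu,\qquad\Psi_j=\sqrt{\frac{\eta_n}{n\eta_j}}.
\]
Lemma \ref{det} gives $\Im z\lesssim\eta_0\le\eta_n\lesssim1$. If $|z|\gtrsim1$, it gives $\eta_0\asymp\Im z$ and $\eta_n\asymp\rho$. Since $\max(\eta_0,j\eta_n/n)\le\eta_j\le\eta_0+j\eta_n/n$, comparison with an integral yields
\begin{equation}\label{sum}
\sum_{i>j}\Psi_i^2\eta_i^{-m}\lesssim\eta_j^{-m}\qquad\text{for fixed }m>0.
\end{equation}
Until the end of Section 7 we assume
\begin{equation}\label{H}
n\eta_0\eta_n\gtrsim\Lambda^2n^\eps.
\end{equation}
This holds on $\mathbf D_\eps$ and in case (1) of Proposition \ref{Origin}. It implies $\Lambda n^{-1/2}\le\Lambda\Psi_j\lesssim n^{-\eps/2}$ and $n\eta_0\gtrsim n^\eps$.

Let $K_j=\frac1n\sum_{i>j}x_ix_i^\top$, and let $\cF_j$ be the $\sigma$-field generated by $(x_i)_{i>j}$. For complex $\omega$ with $|\omega|\le\eta_j/2$, define
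\begin{gather*}
R_j(\omega)=b\Big(K_j+\Big(\frac jn+\omega\Big)b\Sigma-z\Big)^{-1},\\
Q_j(\omega)=\Sigma^{1/2}R_j(\omega)\Sigma^{1/2},\qquad\delta_j(\omega)=\av{\Sigma(R_j(\omega)-M)}.
\end{gather*}
We omit $\omega$ when it is $0$. Thus $R_0=b\cG$ and $R_n=M=b\bG$.

Let $P_j=\Im z\,I+\frac jn|\Im b|\Sigma$, so that $P_j\succeq|b|\eta_j\Sigma$. The matrix inverted above has imaginary part $\preceq-P_j/2$, and equal to $-P_j$ when $\omega=0$. Hence $R_j(\omega)$ is well defined and complex symmetric, with $\|R_j(\omega)\|\le2/\eta_0$.

The identity $\Im(R_j/b)=|b|^{-2}R_j^*P_jR_j$ gives $\eta_jQ_j^*Q_j\preceq\Im(|b|Q_j/b)$. As $\av{Q_j}=1-b+\delta_j$, it follows that
\begin{equation}\label{ward}
\|Q_j\|\le\frac1{\eta_j},\qquad\av{Q_j^*Q_j}\le\frac{\mu+|\delta_j|}{\eta_j}.
\end{equation}
With $L$ from Lemma \ref{dom}, consider the $\cF_j$-measurable event
\[
\Omega_j=\{K_j\preceq L(\Sigma+n^{-1/2}I)\}\cap\{|\delta_j|\le n^{-\eps/2}\eta_n\}.
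\]

\begin{lem}\label{norms}
On $\Omega_j$, for $|\omega|\le\eta_j/2$, each of the matrices
\[
Q_j(\omega),\qquad(L\Lambda)^{-1/2}R_j(\omega)\Sigma^{1/2},\qquad(L\Lambda)^{-1}R_j(\omega)
\]
has operator norm $\lesssim1/\eta_j$ and Frobenius norm $\lesssim n\Psi_j$. There is a constant $c_0\in(0,\frac14)$ such that $|\delta_j(\omega)|\le\frac12$ on $\Omega_j$ for $|\omega|\le c_0\eta_j$.
\end{lem}

\begin{proof}
We have $Q_j(\omega)=Q_j(I+\omega Q_j)^{-1}$ and $\delta_j(\omega)=\delta_j-\omega\av{Q_jQ_j(\omega)}$. The claims on these two quantities follow from \eqref{ward}.

Write $R=R_j(\omega)$ and $w=Rv$. Pairing the equation defining $w$ with $w$ gives
\[
|z|\,\|w\|^2\le w^*K_jw+C\|\Sigma^{1/2}w\|^2+C|w^*v|.
\]
By \eqref{H}, $Ln^{-1/2}\le|z|/2$. So $\|w\|^2\lesssim L\Lambda(\|\Sigma^{1/2}w\|^2+|w^*v|)$ on $\Omega_j$. Applying this to $\Sigma^{1/2}v$ and to $v$, we get
\begin{align*}
\|R\Sigma^{1/2}v\|^2&\lesssim L\Lambda(\|Q_j(\omega)v\|^2+\|v\|^2),\\
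\|Rv\|^2&\lesssim L\Lambda\|\Sigma^{1/2}Rv\|^2+(L\Lambda)^2\|v\|^2.
\end{align*}
Take the supremum over unit vectors, or the sum over a basis. Then use $\Sigma^{1/2}R=(R\Sigma^{1/2})^\top$, $1\lesssim1/\eta_j$ and $\sqrt n\le n\Psi_j$.
\end{proof}

\subsection{Leave-one-out identities}
Let $j\ge1$ and $|\omega|\le c_0\eta_j$. Write $x=x_j$, $R=R_j(\omega)$ and $\tR=R_j(\omega-1/n)$, and let $\E_x$ denote integration in $x$. Put
\begin{equation}\label{tS}
t=\frac1{b+x^\top\tR x/n},\qquad\Gamma=\Sigma-\frac1n\Sigma R\Sigma,\qquad S=t\,xx^\top-\Gamma.
\end{equation}
The Sherman--Morrison formula and the resolvent identity give
\begin{equation}\label{LOO}
R_{j-1}(\omega)=\tR-\frac tn\tR xx^\top\tR=R-\frac1n\tR S\tR,\qquad R_{j-1}(\omega)x=bt\,\tR x.
\end{equation}

\begin{lem}\label{step}
Let $u=1/(1+\delta_j(\omega))$. Conditionally on $\cF_j$, and uniformly on $\Omega_j$, we have $t-u\prec\Lambda\Psi_j$ and
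\begin{equation}\label{meanS}
\E_xS=(u-1+\alpha)\Sigma+B,\qquad|\alpha|\prec\Lambda^2\Psi_j^2,\quad\|B\|_F\prec\Lambda\Psi_j.
\end{equation}
For every $\cF_j$-measurable matrix $A$,
\begin{equation}\label{flS}
\Tr A(S-\E_xS)\prec\|A\|_F+\Lambda\Psi_j|\Tr\Sigma A|.
\end{equation}
\end{lem}

\begin{proof}
By \eqref{MP}, $1/t=1/u+\zeta$, where
\[
\zeta=\frac1n(x^\top\tR x-\Tr\Sigma\tR)+\frac1n\av{\Sigma\tR\Sigma R}.
\]
Lemma \ref{norms} and \eqref{Q} give $|u|\le2$, $\zeta\prec\Lambda\Psi_j$ and $|\E_x\zeta|\lesssim\Psi_j^2$. So $\{|t|\le4\}$ is overwhelming. The identity $bt=1-x^\top R_{j-1}(\omega)x/(nb)$ provides a polynomial bound on $t$, hence $t\prec1$.

Now $t-u=-ut\zeta=-u^2\zeta+u^2t\zeta^2$. This bounds $t-u$ and $\alpha:=\E_xt-u$. The matrix $B=\E_x[(t-u)(xx^\top-\Sigma)]+\frac1n\Sigma R\Sigma$ is bounded by \eqref{dual} and Lemma \ref{norms}. Finally, up to an $\cF_j$-measurable term, $\Tr AS$ equals $t(x^\top Ax-\Tr\Sigma A)+(t-u)\Tr\Sigma A$. This proves \eqref{flS}.
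\end{proof}

\section{First deterministic equivalent}

\subsection{Two scalar estimates}
We first control $\delta_j$, and compare
\[
X_j=\av{Q_j^2}=-\delta_j'(0)\qquad\text{with}\qquad\chi_j=\frac\chi{1-(1-j/n)\chi}.
\]
There is no complex conjugate in $X_j$. As a result it can be much smaller than $\av{Q_j^*Q_j}$, and Section 7 relies on this.

\begin{lem}\label{gron}
Let $m\in\{1,2\}$. Suppose that $e_j=f_j+\sum_{i>j}a_ie_i$ for $j_0\le j\le n$, where
\[
|f_j|\le A\eta_j^{-m},\qquad|a_i|\le\frac{m\mu}{n\eta_i}+\gamma_i,\qquad\gamma_i\ge0,\quad\sum_{i>j_0}\gamma_i\le1.
\]
Then $|e_j|\lesssim A\eta_j^{-m}\log n$ for $j\ge j_0$.
\end{lem}

\begin{proof}
By induction, $|e_j|\le|f_j|+\sum_{i>j}|a_if_i|\prod_{j<l<i}(1+|a_l|)$. Since $\mu/(n\eta_l)\le\log(\eta_l/\eta_{l-1})$, the product is at most $e(\eta_i/\eta_j)^m$, and $\sum_i|a_i|\lesssim\log n$.
\end{proof}

\begin{prop}\label{scalar}
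The event $\bigcap_j\Omega_j$ is overwhelming, and
\[
\delta_j\prec\frac{\Lambda^2}{n\eta_j},\qquad X_j-\chi_j\prec\frac{\Lambda^2}{n\eta_j^2}.
\]
\end{prop}

\begin{proof}
\emph{First step: the increments.} By \eqref{LOO},
\[
\delta_{i-1}(\omega)-\delta_i(\omega)=-n^{-2}\Tr(\tR\Sigma\tR S).
\]
On $\Omega_i$, Lemma \ref{norms} gives $\|\tR\Sigma\tR\|_F\prec\Lambda n\Psi_i/\eta_i$ and $|\av{(\Sigma\tR)^2}|\lesssim1/\eta_i$. It also gives $\av{(\Sigma\tR)^2}=-\delta_i'(\omega)+O(\Psi_i^2/\eta_i)$. Lemma \ref{step} then yields, on $\Omega_i$ and for $|\omega|\le c_0\eta_i$,
\begin{equation}\label{burgers}
\delta_{i-1}(\omega)-\delta_i(\omega)=-\frac1n\,\frac{\delta_i(\omega)\delta_i'(\omega)}{1+\delta_i(\omega)}+r_i(\omega)+\xi_i(\omega),
\end{equation}
where $\xi_i=\delta_{i-1}-\E[\delta_{i-1}\,|\,\cF_i]$ and
\[
r_i(\omega)\prec\frac{\Lambda^2\Psi_i^2}{n\eta_i},\qquad\xi_i(\omega)\prec\frac{\Lambda\Psi_i}{n\eta_i}.
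\]
Set $r_i=\xi_i=0$ outside $\Omega_i$. Both functions are holomorphic in $\omega$. By Cauchy's formula, their derivatives at $0$ obey the same bounds divided by $\eta_i$. The $\xi_i(0)$ and the $\xi_i'(0)$ are martingale differences as $i$ decreases. Burkholder's inequality and \eqref{sum} give
\[
f_j:=\sum_{i>j}(r_i+\xi_i)(0)\prec\frac{\Lambda^2}{n\eta_j},\qquad f_j':=\sum_{i>j}(r_i+\xi_i)'(0)\prec\frac{\Lambda^2}{n\eta_j^2}.
\]

\emph{Second step: the bound on $\delta_j$.} Fix $0<\eps'<\eps/8$ and let $A=\Lambda^2n^{\eps'-1}$. We work on the overwhelming event where the conclusion of Lemma \ref{dom} holds, and where $|f_j|\le A/\eta_j$ and $|f_j'|\le A/\eta_j^2$ for all $j$.

We show that $|\delta_j|\le n^{\eps'}A/\eta_j$ by downward induction, starting from $\delta_n=0$. Suppose this holds for all $i>j$. By \eqref{H}, the events $\Omega_i$ occur for $i>j$. By \eqref{sum} and \eqref{H}, $\sum_{i>j}|\delta_i|/(n\eta_i)\lesssim n^{2\eps'-\eps}$. Summing \eqref{burgers} at $\omega=0$ and using \eqref{ward}, we get
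\[
\delta_j=f_j+\sum_{i>j}a_i\delta_i,\qquad|a_i|=\frac{|X_i|}{n|1+\delta_i|}\le\frac{\mu+C|\delta_i|}{n\eta_i}.
\]
Lemma \ref{gron} with $m=1$ closes the induction.

\emph{Third step: the bound on $X_j$.} Differentiate \eqref{burgers} at $0$. Since $|X_i|^2+|\delta_i''(0)|\lesssim\eta_n/\eta_i^2$, we find on the same event
\[
X_{i-1}-X_i=\frac{X_i^2}n-(r_i+\xi_i)'(0)+O\big(n^{\eps'}A\Psi_i^2\eta_i^{-2}\big).
\]
By Lemma \ref{det}(1),
\[
|\chi_i|\le\frac{\rho\chi_*}{\Im z+(i/n)\rho\chi_*}\le\frac\mu{\eta_i}.
\]
Therefore $\chi_{i-1}-\chi_i=\chi_i\chi_{i-1}/n=\chi_i^2/n+O(A\Psi_i^2\eta_i^{-2})$. Subtract the two recursions, recalling that $X_n=\chi_n$. Lemma \ref{gron} applies with $m=2$ and $a_i=(X_i+\chi_i)/n$, and gives $|X_j-\chi_j|\lesssim n^{\eps'}A\eta_j^{-2}\log n$. As $\eps'$ is arbitrary, the proof is complete.
\end{proof}

\subsection{Matrix estimates}
Let $H_j=\E R_j-M$, so that $H_0=b(\E\cG-\bG)$.

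\begin{prop}[First equivalent]\label{first}
For all $j$ and all deterministic $A$,
\[
\|H_j\|_1\prec\frac{\Lambda^3}{\eta_j},\qquad\|H_j\|_F\prec\frac{\Lambda^3}{(n\eta_n\eta_j^3)^{1/2}},\qquad\Tr A(R_j-M)\prec\frac{\Lambda^3\|A\|_F}{\sqrt n\,\eta_j^2}.
\]
\end{prop}

\begin{proof}
On $\Omega_i$, \eqref{LOO} and \eqref{meanS} give
\[
\E[R_{i-1}-R_i\,|\,\cF_i]=-\frac1n\big((u-1+\alpha)\tR\Sigma\tR+\tR B\tR\big).
\]
Here $u-1+\alpha\prec\Lambda^2/(n\eta_i)$, by Proposition \ref{scalar}. By Lemma \ref{norms}, the trace norm of this matrix is $\prec\Lambda^3\Psi_i^2/\eta_i$. Its Frobenius norm is
\[
\prec\frac{\Lambda^3\Psi_i}{n\eta_i^2}=\frac{\Lambda^3\Psi_i^2}{(n\eta_n\eta_i^3)^{1/2}}.
\]
Summing over $i>j$ with \eqref{sum} proves the first two bounds. It also controls the predictable part of $\Tr A(R_j-M)$. By \eqref{flS}, the martingale part has increments $\prec\Lambda^2\|A\|_F/(n\eta_i^2)$, and Burkholder's inequality concludes.
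\end{proof}

\section{Second deterministic equivalent}

In this section and the next, $z\in\mathbf D_\eps$. Thus $\Lambda\asymp|b|\asymp1$ and $\eta_n\asymp\rho$. For $\sigma\in[0,1]$ let
\begin{align*}
\Theta_\sigma&=\frac{\Sigma M\Sigma}{1-\sigma\chi}+\cK(M)+\frac\sigma n\cW(M^{\otimes3}),\\
M_1(\sigma)&=\sigma M\Theta_\sigma M+\frac{\sigma\av{(\sigma\Sigma M-I)\Theta_\sigma M}}{1-\sigma\chi}\,M\Sigma M.
\end{align*}
Since $\Sigma M-I=\fc M$, we have $M_1(1)=b\bG_1$.

\begin{prop}[Second equivalent]\label{second}
There is a numerical constant $a\ge1$ such that, for $j<n$,
\[
\Big\|H_j-\frac1nM_1(1-j/n)\Big\|_F\prec\frac1{n\eta_j^{a}}.
\]
\end{prop}

\begin{proof}
Let $\sigma=1-j/n$. In this proof we write
\[
R=R_j,\quad x=x_{j+1},\quad\tR=R_{j+1}(-1/n),\quad w=\tR x,\quad D=R-M,\quad\tD=\tR-M.
\]
By \eqref{LOO}, $R=\tR-\frac tnww^\top$ and $Rx=bt\,w$, and $x$ is independent of $\tR$. Also
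\begin{equation}\label{RM}
R^{-1}-M^{-1}=\frac1n\sum_{i>j}(b^{-1}x_ix_i^\top-\Sigma).
\end{equation}

The symbol $O_*(y)$ denotes a scalar, or a matrix measured in Frobenius norm, that is $\prec\eta_j^{-C}y$ for a numerical constant $C$. By Sections 4 and 5, the quantities $\|M\|$, $\|R\|$, $\|\tR\|$, $t$, $\|w\|/\sqrt n$ and $(1-\sigma\chi)^{-1}$ are $O_*(1)$. Since $\tR-R_{j+1}=O_*(n^{-1/2})$, Proposition \ref{first} gives
\begin{equation}\label{fl}
\Tr AD,\ \Tr A\tD=O_*(n^{-1/2}\|A\|_F)
\end{equation}
for deterministic $A$. In particular $\E D,\E\tD=O_*(n^{-1/2})$ and $\av{\Sigma\tD}=O_*(n^{-1})$.

\smallskip
\emph{First step: an equation for $\E D$.} Let $\zeta=\frac1n(x^\top\tR x-\Tr\Sigma\tR)$, which is $O_*(n^{-1/2})$. Then
\[
t=(1+\av{\Sigma\tD}+\zeta)^{-1}=1-\av{\Sigma\tD}-\zeta+\zeta^2+O_*(n^{-3/2}).
\]
Put $\gamma=\av{\Sigma\tD}-\frac1n\av{\cC(\tR)\tR}$, which is $O_*(n^{-1})$. Writing $xx^\top=\Sigma+(xx^\top-\Sigma)$ and using \eqref{dual}, we obtain
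\begin{equation}\label{Ex}
\begin{split}
\E_x[t\,xx^\top]&=(1-\gamma)\Sigma-\tfrac1n\cC(\tR)+O_*(n^{-1}),\\
\E_xR&=\tR-\tfrac1n\tR\Sigma\tR+O_*(n^{-3/2}).
\end{split}
\end{equation}
Define $\cL(A)=\Sigma A\Sigma+\cK(A)$ and $Y=\E[\cL(\tR)\tR]$. By \eqref{RM} and exchangeability, $\E D=\sigma M\,\E[\Sigma R-t\,xx^\top\tR]$. Insert \eqref{Ex}, and note that $\E[\gamma\tD]=O_*(n^{-3/2})$ by \eqref{fl}. This gives
\begin{equation}\label{ED}
\E D=\sigma(\E\gamma)M\Sigma M+\frac\sigma nMY+O_*(n^{-1}).
\end{equation}
The second line of \eqref{Ex} also gives $\E\gamma=\av{\Sigma\,\E D}-\frac1n\av Y+O_*(n^{-2})$. Substituting \eqref{ED} into this relation,
\begin{equation}\label{Eg}
(1-\sigma\chi)\,\E\gamma=\frac1n\av{(\sigma\Sigma M-I)Y}+O_*(n^{-3/2}).
\end{equation}
In view of \eqref{ED} and \eqref{Eg}, it remains to prove that $Y=\Theta_\sigma M+O_*(1)$.

\smallskip
\emph{Second step: reduction to one column.} The map $\cL$ is bounded for the Frobenius norm. Moreover $\tR-R=O_*(1)$ and $\E_x(\tR-R)=O_*(n^{-1/2})$. From
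\[
\cL(\tR)\tR-\cL(R)R=\cL(\tR)(\tR-R)+\cL(\tR-R)R
\]
we deduce that $Y=\E[\cL(R)R]+O_*(1)$, and hence
\[
Y=\cL(M)M+\E[\cL(D)D]+O_*(1).
\]
By \eqref{RM} and exchangeability again,
\[
\E[\cL(D)D]=\sigma\,\E\Big[\Big(\cL(\tD)-\frac tn\cL(ww^\top)\Big)(R\Sigma-t\,wx^\top)\Big]M.
\]
By \eqref{Ex}, $\E_x[R\Sigma-t\,wx^\top]=O_*(n^{-1/2})$, so $\cL(\tD)$ contributes $O_*(1)$. The term $\frac tn\cL(ww^\top)R\Sigma$ is also $O_*(1)$. In the remaining term we may replace $t^2$ by $1$. Indeed $t^2-1=O_*(n^{-1/2})$, while for $\|A\|_F\le1$,
\[
|x^\top A\cL(ww^\top)w|\lesssim\|A^\top x\|\,\|w\|^3=O_*(n^{3/2}).
\]
Thus
\begin{equation}\label{Y}
Y=\Big(\cL(M)+\frac\sigma n\E\big[(w^\top\Sigma w)\Sigma wx^\top+\cK(ww^\top)wx^\top\big]\Big)M+O_*(1).
\end{equation}

\smallskip
\emph{Third step: the two fourth moments.} By \eqref{Q} and Proposition \ref{scalar}, $\frac1nw^\top\Sigma w=\chi_j+O_*(n^{-1/2})$. Also $x^\top A\Sigma w=O_*(\sqrt n)$ when $\|A\|_F\le1$. Therefore
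\[
\frac1n\E[(w^\top\Sigma w)\Sigma wx^\top]=\chi_j\Sigma M\Sigma+O_*(1).
\]
Next, the definition of $\cK$ gives
\[
\E_x[\cK(ww^\top)wx^\top]=3\cK(\tR\Sigma\tR)\tR\Sigma+\cW(\tR^{\otimes3}),
\]
and the first term on the right is $O_*(\sqrt n)$. Let $\tD'$ be an independent copy of $\tD$. Applying \eqref{fl} conditionally on $\tD'$, we get
\[
\|\E\tD^{\otimes m}\|_F^2=\E\big[(\Tr\tD\tD'^*)^m\big]=O_*(1),\qquad m=1,2,3.
\]
Expand $\tR=M+\tD$, and use the symmetry of $\cK$ and Lemma \ref{W}. This yields $\E\cW(\tR^{\otimes3})=\cW(M^{\otimes3})+O_*(n)$. Since $1+\sigma\chi_j=(1-\sigma\chi)^{-1}$, equation \eqref{Y} becomes $Y=\Theta_\sigma M+O_*(1)$.
\end{proof}

\section{Extrapolation in the number of columns}

Propositions \ref{first} and \ref{second} have the desired strength when $\eta_j$ is nearly as large as $\ell$. We now transfer them to $j=0$. For a sequence $(Z_j)_{0\le j\le n}$ of matrices, let
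\[
\nabla^kZ_j=\sum_{l=0}^k(-1)^l\binom klZ_{j-l}.
\]

\begin{defi}
Fix $\tau\in(0,\eps/2]$. The sequence $(Z_j)$ is \emph{$\tau$-smooth} if there is a numerical constant $C$ such that, for every fixed $k\ge2$,
\[
\|\nabla^kZ_j\|\lesssim n^{C}\,\Psi_j^{2k}\,n^{-k\tau/9}\qquad\text{whenever }j\ge k\text{ and }\eta_j\le n^{-\tau}\ell.
\]
\end{defi}

The choice among our three norms only affects $C$.

\subsection{Smoothness of the expected resolvent}

\begin{prop}\label{key}
The sequence $(H_j)$ is $\tau$-smooth for every fixed $\tau\in(0,\eps/2]$.
\end{prop}

\begin{proof}
Let $j\ge k$ satisfy $\eta_j\le n^{-\tau}\ell$. Write $\theta=n^{-\tau}$, $\Psi=\Psi_j$, $R=R_j$ and $\tR=R_j(-1/n)$. By \eqref{H} and the condition on $j$,
\begin{equation}\label{small}
\Psi\lesssim\theta,\qquad\frac1{n\eta_j}\lesssim\theta\Psi,\qquad\frac1{n\beta}\lesssim\theta\Psi^2.
\end{equation}
We condition on $\cF_j$. We may assume that $\Omega_j$ occurs, and that the two bounds of Proposition \ref{scalar} hold at $j$ up to a deterministic factor $\prec1$. Expectations now refer to $x_1,\dots,x_k$, which are independent of $\cF_j$. Let $t_i$ and $S_i=t_ix_ix_i^\top-\Gamma$ be given by \eqref{tS} with $x=x_i$ and $\omega=0$.

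\smallskip
\emph{First step: the scattering expansion.} Put $V_i=\frac1n(b^{-1}x_ix_i^\top-\Sigma)$. For $J\subset\{1,\dots,k\}$, let $R^J=(R^{-1}+\sum_{i\in J}V_i)^{-1}$. Before conditioning, $R^J$ has the law of $R_{j-|J|}$. It is thus enough to bound $\E\sum_J(-1)^{|J|}R^J$.

With $T_i=(I+V_iR)^{-1}V_i$, the resolvent identity gives, for $i\in J$,
\[
R^J=R-R\sum_{i'\in J}V_{i'}R^J,\qquad V_iR^J=T_iR\Big(I-\sum_{i'\in J\setminus\{i\}}V_{i'}R^J\Big).
\]
Call \emph{word} a sequence $(i_1,\dots,i_m)$ in which consecutive letters differ. Iterating the two identities expresses $R^J-R$ as the sum of
\[
(-1)^mRT_{i_1}R\cdots T_{i_m}R
\]
over the words in $J$ of length $1\le m\le3k$, plus the remainders
\[
\pm RT_{i_1}R\cdots T_{i_{3k}}R\,V_{i_{3k+1}}R^J
\]
indexed by the words of length $3k+1$. Apart from remainders, the alternating sum over $J$ retains only the words that use all $k$ letters.

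Taking $J=\{i\}$ and comparing with \eqref{LOO}, we see that $RT_iR=\frac1n\tR S_i\tR$. Hence
\[
RT_{i_1}R\cdots T_{i_m}R=\frac1n\tR\,S_{i_1}FS_{i_2}\cdots FS_{i_m}\,\tR,
\]
where $F=\frac1n\tR R^{-1}\tR=\frac1n\tR+\frac1{n^2}\tR\Sigma\tR$ is symmetric. We claim that
\begin{equation}\label{F}
\|F\|_F\prec\Psi,\qquad\|F\|\prec\theta\Psi,\qquad\Tr(\Sigma F\Sigma F)\prec\theta\Psi^2.
\end{equation}
The first two bounds follow from Lemma \ref{norms} and \eqref{small}, as does $\|F-R/n\|_F\prec\theta\Psi$. The trace therefore equals $X_j/n$ up to an error $\prec\theta\Psi^2$. Proposition \ref{scalar} and Lemma \ref{det}(3) give $X_j/n\prec(n\beta)^{-1}+(n\eta_j)^{-2}\lesssim\theta\Psi^2$, which proves the claim.

Fix unit vectors $v,v'$, and set $\Pi=v^\top S_{i_1}F\cdots FS_{i_m}v'$. We shall prove:
\begin{align}
\Pi&\prec\Psi^{m-1}&&\text{for every word},\label{crude}\\
|\E\Pi|&\prec\Psi^{2k-1}\theta^{(k-6)/9}&&\text{for words using all $k$ letters}.\label{fine}
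\end{align}
By \eqref{crude}, the remainders have norm $\prec n^C\Psi^{3k}\lesssim n^C\Psi^{2k}\theta^k$, with $C$ numerical. Together with \eqref{fine}, this proves the proposition.

\smallskip
\emph{Second step: power counting.} Call a deterministic matrix \emph{admissible} if it has the form $\alpha\Sigma+B'$ with $|\alpha|+\|B'\|_F\prec1$. Lemma \ref{step} and the bound $\delta_j\prec\Psi$ show that $t_i-1\prec\Psi$, and that $\Gamma$ and $\Psi^{-1}\E S_i$ are admissible.

Let $B_1,\dots,B_s$ be admissible, and assume that $s\ge1$ or $i\ne i'$. Then
\begin{equation}\label{link}
x_i^\top FB_1F\cdots B_sF\,x_{i'}\prec\Psi^{s+1}\theta^{s/2}.
\end{equation}
Indeed, the middle matrix has Frobenius norm $\prec\Psi^{s+1}\theta^s$. By Lemma \ref{conc} this settles the case $i\ne i'$. If $i=i'$, \eqref{Q} leaves us to bound its trace against $\Sigma$. For $s\ge2$ this trace is $\prec\|F\|_F^2\|F\|^{s-1}\prec\Psi^{s+1}\theta^{s-1}$. For $s=1$ it is at most
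\[
|\alpha\Tr(\Sigma F\Sigma F)|+\|F\Sigma F\|_F\|B'\|_F\prec\theta\Psi^2.
\]

In $\Pi$, expand each factor $S_i=t_ix_ix_i^\top-\Gamma$. A position carrying $t_ix_ix_i^\top$ is a \emph{vector position}, and a position carrying an admissible matrix is a \emph{matrix position}. Consider a term with $d$ matrix positions. It is a product of factors $t_i$, of links \eqref{link} between successive vector positions, and of two end factors such as $v^\top B_1F\cdots B_sFx_i\prec(\theta\Psi)^s$. So it is $\prec\Psi^{m-1}\theta^{d/2}$. If there is no vector position, the term is $\prec(\theta\Psi)^{m-1}$, which implies the same bound when $m\ge2$. This proves \eqref{crude}.

Now let the word use all $k$ letters, with multiplicities $m_1,\dots,m_k$. Let $k_1$ be the number of letters of multiplicity one, and $e=\sum_i(m_i-2)_+$. Then $m+k_1=2k+e$. Before expanding, integrate the letters of multiplicity one. Each of them yields a factor $\Psi$ and a matrix position carrying $\Psi^{-1}\E S_i$. Then expand the other factors. For a term with $d$ matrix positions in total, the product of the bounds on its factors is
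\begin{equation}\label{count}
\Psi^{k_1+m-1}\theta^{d/2}\lesssim\Psi^{2k-1}\theta^{e+d/2}.
\end{equation}

\smallskip
\emph{Third step: letters of multiplicity two.} Fix such a term. Call a position \emph{bad} if it is the first or the last one, if it is a matrix position, or if its letter has multiplicity at least three. There are at most $2+d+3e$ bad positions. Call a letter \emph{clean} if none of its positions is bad or adjacent to a bad position. There are at least $k-3(2+d+3e)$ clean letters.

A clean letter occurs exactly twice, so it is adjacent to at most four letters. We can thus choose a set $\mathcal I$ of pairwise non-adjacent clean letters with
\begin{equation}\label{indep}
5|\mathcal I|\ge k-6-3d-9e.
\end{equation}
For $i\in\mathcal I$, the vector $x_i$ enters the term only through
\[
t_i^2\prod_{r=1}^4x_i^\top w_r,\qquad w_r=Fx_{a_r},
\]
where $a_1,\dots,a_4\notin\mathcal I$ are the adjacent letters. These letters occupy at least three distinct positions, and each has multiplicity two. So they are not all equal. In \eqref{count} this product was bounded by $\Psi^4$. We claim that
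\begin{equation}\label{gain}
\E_{x_i}\Big[t_i^2\prod_{r=1}^4x_i^\top w_r\Big]\prec\theta\Psi^4.
\end{equation}
Replacing $t_i^2$ by $1$ makes an error $\prec\Psi^5\lesssim\theta\Psi^4$. Recall that $\|w_r\|\prec\Psi$. There are two cases.

Suppose that some letter, say $a_1$, occurs only once among $a_1,\dots,a_4$. The expectation is then $x_{a_1}^\top Fy$, where $y=\E_{x_i}[x_i\prod_{r\ge2}x_i^\top w_r]$ is independent of $x_{a_1}$. By Lemma \ref{conc} and H\"older's inequality, $\|y\|\lesssim\|w_2\|\|w_3\|\|w_4\|\prec\Psi^3$. The bound on $\|F\|$ in \eqref{F} gives \eqref{gain}.

Otherwise, after relabeling, $a_1=a_2\ne a_3=a_4$. The expectation is $x_{a_1}^\top FBFx_{a_1}$, where
\[
B=(w_3^\top\Sigma w_3)\Sigma+\cC(w_3w_3^\top).
\]
Conditionally on $x_{a_3}$, this matrix is $\|w_3\|^2$ times an admissible matrix. So \eqref{gain} follows from the case $s=1$ of the proof of \eqref{link}, where we obtained the bound $\theta\Psi^2$.

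Finally, integrate the vectors $x_i$, $i\in\mathcal I$, with the others held fixed. The integral factorizes because these letters are pairwise non-adjacent. By \eqref{gain} and H\"older's inequality, the expectation of the term is $\prec\Psi^{2k-1}\theta^{e+d/2+|\mathcal I|}$. By \eqref{indep}, $e+d/2+|\mathcal I|\ge(k-6)/9$. This proves \eqref{fine}.
\end{proof}

\subsection{Richardson extrapolation}

\begin{lem}\label{extra}
If $(Z_j)$ is $\tau$-smooth, then in each of our three norms
\[
\|Z_0\|\lesssim n^{-2}+\max\{\|Z_j\|:\ j<n,\ \eta_j\ge n^{-2\tau}\ell\}.
\]
\end{lem}

\begin{proof}
Let $N_j=\Psi_j^{-2}=n\eta_j/\eta_n$. This sequence is nondecreasing, with $\max(1,j)\le N_j\le n$ and $N_{j+s}\le N_j+s$. Fix an integer $k\ge90(C+2)/\tau$.

Suppose that $\eta_j<n^{-2\tau}\ell$, and let $s=\lceil n^{\tau/10}N_j\rceil$. Since $\ell\lesssim\eta_n$, we have $j+ks<n$ and $\eta_{j+ks}\le n^{-\tau}\ell$ for large $n$. A $k$-th difference with step $s$ is a sum of $s^k$ differences of order $k$ with step one. Hence
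\[
\Big\|\sum_{l=0}^k(-1)^l\binom klZ_{j+ls}\Big\|\lesssim s^kn^CN_j^{-k}n^{-k\tau/9}\lesssim n^{C-k\tau/90}\le n^{-2}.
\]
It follows that $\|Z_j\|\le2^k\max_{1\le l\le k}\|Z_{j+ls}\|+O(n^{-2})$.

Apply this inequality repeatedly, starting from $j=0$, until every index satisfies $\eta_j\ge n^{-2\tau}\ell$. Since $N_{j+ls}\ge s\ge n^{\tau/10}N_j$, at most $10/\tau$ rounds are needed.
\end{proof}

\section{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{Second}]
The function $M_1(\sigma)$ is a polynomial of bounded degree in $\sigma$ and $(1-\sigma\chi)^{-1}$. Its coefficients are bounded by a numerical power of $n$, and so is $1/\beta$. By Lemma \ref{det}(3), its $k$-th derivative is $O(n^C\beta^{-k})$ on $[0,1]$. So the $k$-th differences of $j\mapsto M_1(1-j/n)$ are $O(n^C(n\beta)^{-k})$, and this sequence is $\tau$-smooth by \eqref{small}.

By Proposition \ref{key}, $Z_j=H_j-\frac1nM_1(1-j/n)$ is then $\tau$-smooth. Lemma \ref{extra} and Proposition \ref{second} give $\|Z_0\|_F\prec n^{-1+2a\tau}\ell^{-a}$. Since $\tau$ is arbitrary and $|b|\asymp1$,
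\begin{equation}\label{sec}
\|\E\cG-\bG-\bG_1/n\|_F\prec n^{-1}\ell^{-a}.
\end{equation}
The statement about the bulk follows as in the proof of Corollary \ref{Cor} below.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}]
Apply Lemma \ref{extra} to $(H_j)$, using Propositions \ref{key} and \ref{first}. As $\tau$ is arbitrary, we obtain
\[
\|\E\cG-\bG\|_F\prec(n\rho\ell^3)^{-1/2},\qquad\|\E\cG-\bG\|_1\prec\ell^{-1}.
\]
If $\ell\le n^{-1/(4a)}$, then $n^{\eps/(4a)}\le\ell^{-\eps}$ and the theorem follows. Otherwise the error in \eqref{sec} is $O(n^{-1/2})$ in Frobenius norm, hence $O(1)$ in trace norm. We conclude with Lemma \ref{G1} and $\ell\le2\rho\lesssim1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
In case (1), $\Im z\le1/\Im g\le1/\eps$. Lemma \ref{det} gives $\rho=|\fc|^2\Im g\gtrsim1$ and $\ell\gtrsim1$. In particular $z\in\mathbf D_{\eps/2}$ for large $n$. In case (2), use $\rho\ge\Im z$ and $\ell\ge\Im z$.
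\end{proof}

\begin{proof}[Proof of Proposition \ref{Sharp}]
Assumptions \ref{Ass} hold with constants independent of $r$. The point $\fc=1+2i\sqrt r$ solves \eqref{MP}, and gives $\chi=-\frac14$ and $b=1-\frac i2\sqrt r$. Since $\cK=0$,
\[
\bG_1=\frac4{5b}(1-\fc)^{-3}\Big(1-\frac\fc5\Big)\Sigma=-\frac{2i}{25}\,r^{-3/2}\,\Sigma.
\]
Now apply \eqref{sec}, with $\|\Sigma\|_F=\sqrt{rn}$ and $\|\Sigma\|_1=rn$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Origin}]
Let $\Delta=\E\cG-\bG$. In case (1), Proposition \ref{first} gives
\[
\|\Delta\|_F\prec\frac{\Lambda^3}{|b|\sqrt n\,\eta_0^2}=\frac{\Lambda^3|b|}{\sqrt n\,(\Im z)^2},
\]
which is the claim.

In case (2), $\Delta$ is holomorphic near the disc $|w-z|\le|z|/2$, where $\|\Delta(w)\|_F\lesssim\sqrt n/|z|$. Use this bound when $n|w|^2(\Im w)^2<n^\eps$. Otherwise use case (1), with complex conjugation if $\Im w<0$. On the whole disc we get
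\[
(\Im w)^2\|\Delta(w)\|_F\lesssim n^{-1/2+\eps}|z|^{-3}.
\]
The polynomial $P(w)=(w-z)^2-z^2/4$ has modulus $|z|\,|\Im w|$ on the boundary circle. The maximum principle for $P^2\Delta$ yields $|z|^4\|\Delta(z)\|_F\lesssim n^{-1/2+\eps}|z|^{-1}$.
\end{proof}

\section{Application to mesoscopic spectral averages}

\begin{proof}[Proof of Theorem \ref{Appl}]
The first inequality holds because $\Tr\mathbf N=p\nu$. Let $y_0=n^{-\eps/2}h$. For $|s-E|\le h$, the lower bound on the density gives $\Im g(s+iy_0)\ge\pi\eps/4$. By Corollary \ref{Cor}(1), applied with $\eps/2$,
\begin{equation}\label{line}
\|(\E\cG-\bG)(s+iy_0)\|_1\lesssim1.
\end{equation}

Fix an integer $k\ge4/\eps$. For $\lambda\in\R$ and $y>0$ define
\[
\tilde f(s+iy)=\sum_{m=0}^kf^{(m)}(s)\frac{(iy)^m}{m!},\qquad\Phi(y)=\int_\R\frac{\tilde f(s+iy)}{\lambda-s-iy}\,ds.
\]
Then $\Im\Phi(0^+)=\pi f(\lambda)$. Since $(\partial_y-i\partial_s)\tilde f=-if^{(k+1)}(s)(iy)^k/k!$, an integration by parts gives $|\Phi'(y)|\lesssim y^{k-1}h^{-k}$. Hence, uniformly in $\lambda$,
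\[
f(\lambda)=\frac1\pi\Im\int_\R\frac{\tilde f(s+iy_0)}{\lambda-s-iy_0}\,ds+O(n^{-2}).
\]
Integrate this identity against the expected spectral resolution of $K$ and against $\mathbf N$. Both are positive matrix-valued measures of total mass $I$. Subtracting and using \eqref{line}, we obtain
\[
\Big\|\E f(K)-\int f\,d\mathbf N\Big\|_1\lesssim\int_\R|\tilde f(s+iy_0)|\,ds+\frac p{n^2}\lesssim h.\qedhere
\]
\end{proof}

\end{document}
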